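# Inverse Filtering from a Single Posterior: A Sharp Threshold for Almost Every Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Two consecutive posteriors of a *hidden Markov model* (HMM) filter typically reveal the observation processed between them. We ask what *one* posterior reveals about the entire observation history, when the model is known and the filter is stationary. For any finite numbers of states and symbols, and Lebesgue-almost every HMM, we show that the filter erases information at the rate $\max\{0,\Gamma\}$, where $\Gamma$ is an explicit function of the model parameters and the entropy rate. In particular, a single exact posterior determines every past observation if and only if $\Gamma\le 0$. For rounded posteriors, we give a list decoder with the optimal exponent. We also give a polynomial-time exact decoder for almost every model whose entropy rate is below its first Lyapunov gap.

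## 1 Introduction

The HMM filter folds each new observation into a posterior distribution of the hidden state. Mattila et al. [1] showed that this step can be undone: the posteriors before and after an update identify the observation. A device that wants to keep its raw data private might therefore report only one posterior. This leads to the following problem:

> *Given one posterior from an HMM filter with known dynamics and known sensor, reconstruct the observations that the filter has processed.*

The filter forgets its past exponentially fast, but this does not settle the question, since old observations may survive in the low-order digits. What matters is whether different histories lead to the same posterior.

Consider an HMM with $X$ states, $Y$ symbols, transition matrix $P$ and observation matrix $B$. Let $q$ be the stationary distribution of one observation, and let $h$ be the entropy rate of the observations. We show that, for almost every model, the answer is governed by

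$$\Gamma=(X+1)\,h+\log|\det P|+\sum_{i=1}^X\sum_{y=1}^Y q_y\log [B]_{iy}. \tag{1}$$

**Applications** Wearables and other smart sensors often expose state estimates while hiding raw measurements. If $B$ has full column rank, a short burst of consecutive posteriors identifies it [1]. For almost every such device with $\Gamma\le0$, the first posterior of the burst then determines everything measured *before* the burst. When $\Gamma>0$, our formula gives the exact amount that remains hidden.

**Our contributions** All results concern stationary HMMs with known, strictly positive $P$ and $B$.

1. For all $X,Y\geq2$ and almost every $(P,B)$, the entropy of the last $n$ observations given the current posterior equals $n\max\{0,\Gamma\}$ (Theorem 1).
2. For the same models, $O(n)$ digits of the posterior confine these observations, with high probability, to a list whose size has the optimal exponent (Theorem 2).
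3. For almost every model with $h$ below the first Lyapunov gap, $O(n)$ digits give exact recovery in polynomial time, with high probability (Theorem 3). For two states, this condition is $\Gamma<0$.

**Related work** The methods in [1, 2] use a sequence of posteriors, and those in [3] use a sequence of actions. The distribution of a single posterior was introduced by Blackwell [4]. The quantity we compute is the *ambiguity rate* of Jurgens and Crutchfield [5]. In fractal geometry, it is the difference between the entropy and the projection (or Furstenberg) entropy [6].

The difficulty is that the filter updates can overlap. The closest results known to us treat two-state binary channels, in parameter regions where a transversality condition holds [7]. For independent symbols with fixed probabilities, there are dimension formulas on the line [8, 9], the projective line [10] and the projective plane [11]. Li, Pan and Zhang [12] express the dimension of self-affine measures in $\mathbb R^d$ through the Furstenberg entropy. We evaluate this entropy for the HMM filter in every dimension, without transversality. Here the symbols are dependent, and their law moves with the parameters.

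Several ideas are borrowed. The lower bound in Lemma 1 is a version of Ledrappier's entropy–exponent inequality [13]. The principle that crossing families of curves make a measure locally translation invariant comes from [14, 15]. Summing information over scales follows [16], and the use of higher parameter derivatives follows [8].

## 2 Preliminaries

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $\mathbb 1$ for the vector of ones. Positive constants $c$ and $C$ may change from line to line.

### 2.1 The stationary HMM filter

Let $(x_k,y_k)_{k\in\mathbb Z}$ be a stationary HMM with $X,Y\ge2$ and parameter $\theta=(P,B)$. Here $[P]_{ij}=\Pr[x_{k+1}=j\mid x_k=i]$ and $[B]_{iy}=\Pr[y_k=y\mid x_k=i]$ are positive. Let $b_y$ be column $y$ of $B$. The posterior $\pi_k$ of $x_k$ given $y_k,y_{k-1},\dots$ satisfies

$$\pi_k=T_{y_k}(\pi_{k-1}),\qquad T_y(\pi)=\frac{M_y\pi}{\mathbb 1^TM_y\pi},\qquad M_y=\operatorname{diag}(b_y)P^T .$$

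The *history* is $\omega=(\omega_1,\omega_2,\dots)=(y_0,y_{-1},\dots)$. Its law is $\mu$, and $\sigma$ is the shift that deletes $\omega_1$. For $w=(\omega_1,\dots,\omega_n)$, put $M_w=M_{\omega_1}\cdots M_{\omega_n}$ and define $T_w$ likewise. We use three standard consequences of positivity.

- **(F1)** The Lipschitz constant of $T_w$ on the simplex decays exponentially in $n$, uniformly in $w$. Hence $\pi_0=\Pi(\omega)$ for a continuous map $\Pi$.
- **(F2)** The ratio $\mathbb 1^TM_w\pi/\mu[w]$ lies in $[c,C]$ for all $w$ and $\pi$. Hence the law of $\sigma^n\omega$ given $w$ is at most $C\mu$.
- **(F3)** On compact sets of parameters, $\mu_\theta[w]\le e^{Cn|\theta-\theta'|}\mu_{\theta'}[w]$.

### 2.2 Problem formulations

**Problem 1** (One exact posterior). *Given $P$, $B$ and $\pi_0$, reconstruct $\omega$.*

**Problem 2** (One rounded posterior). *Given $P$, $B$ and $O(n)$ digits of $\pi_0$, reconstruct the last $n$ observations $w$.*

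Let $\mu^{\pi_0}$ be the conditional law of $\omega$ given $\pi_0$. The ambiguity rate is $\alpha=H(y_0\mid\pi_0)$.

### 2.3 Inverse filtering as a packing problem

Let $P$ be invertible, and let $\lambda_1\ge\dots\ge\lambda_X$ be the Lyapunov exponents of $M_w$. By (F2), $\lambda_1=-h$. The Jacobian determinant of $T_w$ is $\det M_w/(\mathbb 1^TM_w\pi)^X$, so the filter contracts volume at the rate

$$\chi=\sum_{j=2}^X(\lambda_1-\lambda_j)=-Xh-\mathbb E\log|\det M_{y_0}| .$$

Thus $\Gamma=h-\chi$. If $\Gamma>0$, the $e^{nh}$ typical images of the simplex, each of volume about $e^{-n\chi}$, must overlap.

**Lemma 1.** *If $P$ is invertible, then $H(w\mid\pi_0)=n\alpha$, and $-n^{-1}\log\mu^{\pi_0}[w]\to\alpha$ almost surely and in $L^1$. Moreover, $\alpha\ge\Gamma$.*

Our task is to prove that lack of room is, for almost every model, the only source of ambiguity.

### 2.4 Assumptions

**Assumption 1** (Positivity). *All entries of $P$ and $B$ are positive.*

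This is in force throughout. It defines a convex parameter set, and "almost every HMM" refers to Lebesgue measure on that set.

**Assumption 2** (Nondegeneracy). *$P$ is invertible, and the $X$ numbers $\log([B]_{i1}/[B]_{i2})$ are linearly independent over $\mathbb Q$.*

Assumption 2 excludes only a null set. We impose no rank condition on $B$, so $Y$ may exceed $X$.

## 3 Solution to the inverse filtering problem for an exact posterior

Suppose that several histories give the same posterior. When the model is deformed, their posteriors move apart. We show that, in suitable coordinates, the relative velocities span enough directions to smooth out the law of the posterior. This forces $h-\alpha\ge\chi$. Proofs are in the appendix.

### 3.1 Deforming the model

**Lemma 2.** *There is a model $\theta^*$ at which any $X$ distinct histories have linearly independent posteriors. Along any segment $\theta(s)$ of models, the functions $s\mapsto\Pi_s(\omega)$ extend holomorphically to a common complex neighborhood, continuously in $\omega$.*

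Fix a segment through $\theta^*$. Let $S$ be a Borel set of parameters $s$, of positive length, at which Assumption 2 holds and $\alpha>0$. We may replace $S$ by any subset of positive length. Almost sure statements below refer to $\rho=ds\,\mu_s(d\omega)$, with $s\in S$.

A measurable map $F$ is *equivariant* if $F(\omega)=M_{\omega_1}F(\sigma\omega)$ almost surely.

**Lemma 3.** *Under Assumption 2:*

*i) The Lyapunov exponents are distinct.*

*ii) If $F$ is an equivariant $j$-dimensional subspace of $\mathbb R^X$, then $\wedge^jF$ lies in any given hyperplane of $\wedge^j\mathbb R^X$ with probability zero.*

*iii) Let $F$ be an equivariant map into a product of Grassmannians of algebraic representations of $\mathrm{GL}_X(\mathbb R)$, on which scalar matrices act trivially. Then $F(\omega)$ is almost surely fixed by some conjugate of the group of positive diagonal matrices.*

Shrink $S$ so that it lies in a compact part of the segment and all gaps $\lambda_j-\lambda_{j+1}$ exceed some $2\gamma>0$. Let $\mathcal O=\mathbb R[[\tau]]$ be the ring of formal power series. Let $v(\omega)\in\mathcal O^X$ be the Taylor series of $\tau\mapsto\Pi_{s+\tau}(\omega)$.

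**Lemma 4.** *After one constant change of basis in $\mathbb R^X$, the following holds almost surely. For every $\varepsilon>0$, all large $n$ and all complex $|t|\le e^{-\varepsilon n}$,*

$$M_w(s+t)=L_n(t)A_n(t)U_n(t),$$

*where $L_n$ and $U_n$ are lower and upper unitriangular with norms at most $e^{\varepsilon n}$, and $A_n$ is diagonal with $\big|\log|[A_n]_{jj}|-n\lambda_j\big|\le\varepsilon n$.*

*The Taylor series of $L_n$ converge coefficientwise to a matrix $L(\omega)$ over $\mathcal O$. For $j>i$,*

$$\text{each coefficient of }[L_n^{-1}L]_{ji}\text{ has modulus at most }e^{n(\lambda_j-\lambda_i)+o(n)}. \tag{2}$$

*The first column of $L(\omega)$ is a unit of $\mathcal O$ times $v(\omega)$, and $L(\omega)^{-1}M_{\omega_1}(s+\tau)L(\sigma\omega)$ is upper triangular.*

### 3.2 The module of indistinguishable histories

Posteriors that coincide at $s$ may separate at different orders in different directions. To record these orders, let $\Lambda(\omega)$ be the smallest submodule of $\mathcal O^X$ that contains $v(\omega')$ for $\mu^{\pi_0}$-almost every $\omega'$.

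For fixed $s$, this module is a function of $\pi_0$. It also determines $\pi_0$, because setting $\tau=0$ gives the line $\mathbb R\pi_0$.

**Lemma 5.** *There are integers $0=d_1<d_2\le\dots\le d_X$, depending only on $s$, such that almost surely*

$$\Lambda(\omega)=M_{\omega_1}(s+\tau)\Lambda(\sigma\omega)=L(\omega)\Lambda_0,\qquad \Lambda_0=\bigoplus_j\tau^{d_j}\mathcal Oe_j .$$

Shrink $S$ so that the $d_j$ are constant. Let $\mathcal N\cong\mathbb R^m$ be the set of lower unitriangular matrices whose $(j,i)$ entry, for $j>i$, is a polynomial of degree less than $d_j-d_i$.

A lower unitriangular $Q$ fixes $\Lambda_0$ exactly when $\tau^{d_j-d_i}$ divides $[Q]_{ji}$ for all $j>i$. Column reduction therefore gives, for each lower unitriangular $L$, a unique $N(L)\in\mathcal N$ with $N(L)\Lambda_0=L\Lambda_0$. The map $N$ is polynomial in finitely many coefficients of $L$. It commutes with conjugation by constant diagonal matrices, and its derivative at the identity is truncation.

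With $\partial=d/d\tau$, define the *position* and *velocity* of a history by

$$\xi=N(L(\omega)),\qquad \varphi=\frac{d}{da}\Big|_{a=0}N\big(L(\omega)+a\,\partial L(\omega)\big).$$

For fixed $s$, the position $\xi$ and the posterior $\pi_0$ determine each other. Let $\nu_s$ be the law of $\xi$. Let $D(s,\xi)\subset\mathbb R^m$ be the direction space of the smallest affine subspace that carries the law of $\varphi$ given $(s,\xi)$. Finally, define the polynomial map $\Phi_L:\mathcal N\to\mathbb R^{X-1}$ by

$$\Phi_L(\xi)=\big(\text{coefficient of }\tau^{d_j-1}\text{ in }[N(L^{-1}\xi)]_{j1}\big)_{j=2}^X .$$

By (2), component $j$ of $\Phi_{L_n}(\xi)$ has modulus at most $e^{-n(\lambda_1-\lambda_j)+o(n)}$. These rates sum to $\chi$. The next lemma says that relative velocities move all these components independently.

**Lemma 6.** *Almost surely, the derivative of $\Phi_{L(\omega)}$ at $\xi$ maps $D(s,\xi)$ onto $\mathbb R^{X-1}$.*

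### 3.3 From velocities to information

At small scales, $\nu_s$ is nearly invariant under translations along $D$.

**Lemma 7.** *Let $g$ be a centered nondegenerate Gaussian density on $\mathbb R^m$. Let $\psi(s,\xi)\in D(s,\xi)$ be bounded and measurable, and put*

$$J_r(s)=\int\Big|\int\psi(s,\xi)^T\nabla g\Big(\frac{z-\xi}{r}\Big)\nu_s(d\xi)\Big|\,\frac{dz}{r^m}.$$

*Then $\int_SJ_r(s)\,ds\to0$ as $r\to0$.*

Hence learning that $\Phi_{L_n}(\xi)$ is as small as (2) requires must convey about $n\chi$ nats about $\xi$.

**Lemma 8.** *For almost every $s\in S$, we have $h-\alpha\ge\chi$.*

Together with Lemma 1, this solves Problem 1.

**Theorem 1.** *Fix $X,Y\ge2$. For Lebesgue-almost every $(P,B)$ and every $n\ge1$, the stationary filter satisfies*

$$H(y_0,y_{-1},\dots,y_{-n+1}\mid\pi_0)=n\max\{0,\Gamma\},$$

*with $\Gamma$ given by (1). For these models:*

*i) If $\Gamma\le0$, the entire history is almost surely a Borel function of $\pi_0$.*

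*ii) If $\Gamma>0$, the law of the history given $\pi_0$ almost surely has no atoms.*

## 4 Solution to the inverse filtering problem for a rounded posterior

We now observe a probability vector $\hat\pi$ with $|\hat\pi-\pi_0|\le e^{-Cn}$. A guess $y$ for the last observation can be undone by the map

$$T_y^{-1}(\pi)\propto P^{-T}\operatorname{diag}(b_y)^{-1}\pi,$$

so decoding is a search in a tree. The decoders below may use constants and finite tables that depend on the model, and on $\varepsilon$ in Theorem 2, but not on $n$.

**Theorem 2.** *For almost every HMM there is a $C$ such that, with $\Gamma^+=\max\{0,\Gamma\}$ and any $\varepsilon>0$:*

*i) A tree search from $\hat\pi$ that keeps at most $e^{n(\Gamma^++\varepsilon)}$ nodes per level returns a list containing $w$ with probability tending to one.*

*ii) Any list of at most $e^{n(\Gamma^+-\varepsilon)}$ words, even one computed from the exact $\pi_0$, contains $w$ with probability tending to zero.*

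Under a stronger condition, no list is needed.

**Theorem 3.** *For almost every HMM with $h<\lambda_1-\lambda_2$, there are a constant $C$ and a decoder that recovers $w$ from $\hat\pi$ with probability tending to one. The decoder uses a number of arithmetic operations polynomial in $n$. For $X=2$, the condition is $\Gamma<0$.*

## 5 Examples

The sign of $\Gamma$ can often be found without computing $h$.

**Corollary 1.** *One exact posterior almost surely determines the entire history for almost every HMM that satisfies*

$$|\det P|\le 1/Y\qquad\text{or}\qquad \max_y\prod_i[B]_{iy}\le Y^{-(X+1)} .$$

The constant $1/Y$ is sharp, since $\Gamma\to\log(Y|\det P|)$ as all entries of $B$ tend to $1/Y$.

**A five-stage classifier** The sleep-staging system in [1] has $X=Y=5$. Consider a sensor of this size that reports the true stage with probability $0.6$ and each other stage with probability $0.1$. Then $0.6\cdot10^{-4}<5^{-6}$. For almost every $P$, however slowly it mixes, and almost every sensor near this one, the stationary filter erases nothing.

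**Exceptional models** "Almost every" cannot be replaced by the rank condition of [1]. Take the construction in Appendix A.2 with $X=3$, $Y=2$, $a=6$, $c_1=1$ and $c_2\ne1$ close to $1$. Then $B$ has full column rank and $\det P\approx(5/7)^3<1/2$, so $\Gamma<0$.

However, the posteriors lie on a curve, along which each update contracts by about $5/7$. The proof of Lemma 1, with length in place of volume, bounds $\alpha$ below by a number close to $\log2-\log(7/5)>0$.

## 6 Conclusions

For almost every finite HMM, the stationary filter discards only as much information as the volume of the simplex forces it to discard. When $\Gamma\le0$, one exact posterior is a lossless record of the observations.

The theorems do not certify any individual model, since the exceptional null set is not identified. We have also not obtained polynomial-time exact decoding in the range $\lambda_1-\lambda_2\le h\le\chi$.

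## A Proofs

### A.1 Proof of Lemma 1

Given $\pi_{-k}$, the observations after time $-k$ are independent of those up to time $-k$. Each $T_y$ is injective. Consequently,

$$\mu^{\pi_0}(\,\cdot\mid\omega_1)\ \text{ is the image of }\mu^{\pi_{-1}}\text{ under prefixing }\omega_1. \tag{3}$$

Iterating gives $\mu^{\pi_0}[w]=\prod_{k=0}^{n-1}\mu^{\pi_{-k}}[y_{-k}]$. Stationarity and the ergodic theorem yield the first two claims.

Let $[\pi]$ be the cell containing $\pi$ in a grid of mesh $\delta$ on the hyperplane $\mathbb 1^T\pi=1$. Since $H([\pi_0])=H([\pi_{-n}])$,

$$I(w;[\pi_0])\le I(w;[\pi_{-n}])+H([\pi_{-n}]\mid[\pi_0],w).$$

The first term is at most $\log X$, because $w$ and $\pi_{-n}$ are independent given $x_{-n}$.

For small $\delta$, all cells that contain posteriors lie in the simplex. Their images under $T_w$ are disjoint, have diameter at most $C\delta$, and have volume at least $c\delta^{X-1}|\det M_w|/\mu[w]^X$. So at most $C\mu[w]^X/|\det M_w|$ of these images meet a given cell. The second term is therefore at most $n\chi+o(n)$.

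Letting $\delta\to0$ gives $H(w)-n\alpha\le n\chi+o(n)$, and hence $\alpha\ge h-\chi$. ∎

### A.2 Proof of Lemma 2

Let $a>1$, $c_y>0$ and $V(z)=(1,z,\dots,z^{X-1})^T$. Define a positive matrix $R$ and diagonal matrices $E_y$ by

$$[RV(z)]_j=(1+az)^{j-1}(a+z)^{X-j},\qquad [E_y]_{jj}=c_y^{j-1}.$$

Then $E_yRV(z)\propto V(f_y(z))$, where $f_y(z)=c_y(1+az)/(a+z)$. Let $E=\sum_yE_y$, and let $u>0$ satisfy $u^TER=\kappa u^T$. The choices

$$P^T=\kappa^{-1}\operatorname{diag}(u)ER\operatorname{diag}(u)^{-1},\qquad \operatorname{diag}(b_y)=E_yE^{-1}$$

define an HMM. Its posteriors are $\Pi(\omega)\propto\operatorname{diag}(u)V(z(\omega))$, where $z(\omega)=f_{\omega_1}(z(\sigma\omega))>0$.

For $\theta^*$, take $a=2$ and $c_y=5^y$. The maps $f_y$ are then injective on $[0,\infty)$ with disjoint ranges, so $z(\cdot)$ is injective. Linear independence follows from the Vandermonde determinant.

By (F1), for some $\ell$ all $T_w$ with $|w|=\ell$ are $1/4$-contractions of the simplex. For nearby complex parameters, they are $1/2$-contractions of a convex complex neighborhood $\mathcal U$ of the simplex into itself. Their compositions converge uniformly, which gives the holomorphic extension. ∎

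### A.3 Proof of Lemma 3

Conditioning on $x_0=1$ replaces $\mu$ by an equivalent measure. Cut the history at the earlier even times $k$ with $x_k=1$. The resulting blocks $u$ are independent and identically distributed, their lengths have geometric tails, and every nonempty word of even length occurs. The law of an equivariant map is stationary for the random walk with steps $M_u/(\det M_u)^{1/X}\in\mathrm{SL}_X(\mathbb R)$.

This walk is Zariski dense. Indeed, the Zariski closure in $\mathrm{PGL}_X$ of the even products is a group containing $M_1M_2^{-1}=\operatorname{diag}(b_1)\operatorname{diag}(b_2)^{-1}$. By Assumption 2, it contains the diagonal torus. It also contains the conjugate of the torus by the positive matrix $R=M_1^2$. For each $(i,j)$, the entry $[R\operatorname{diag}(z)R^{-1}]_{ij}$ is nonzero for some $z$. The Lie algebra of the closure is invariant under the torus, so it contains every off-diagonal matrix unit.

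We now use three published facts about Zariski dense walks on $\mathrm{SL}_X(\mathbb R)$ with a finite first moment.

- The Lyapunov spectrum is simple (Guivarc'h–Raugi and Gol'dsheid–Margulis; see [17]).
- Stationary measures on $\mathbb P(\wedge^j\mathbb R^X)$ give no mass to hyperplanes (Furstenberg; see [17]).
- Every ergodic stationary measure on the projective space of an algebraic representation is carried by a compact orbit. Each compact orbit contains a point fixed by the positive diagonal group [18, Theorem 1.7 and Remark 1.8].

The exponents of the walk are the $\lambda_j$, up to a common shift and a positive factor. The first two facts thus give i) and ii). The third gives iii), after a Plücker–Segre embedding and ergodic decomposition. ∎

### A.4 Proof of Lemma 4

Let $\Delta_j$ be the leading $j\times j$ minor of $K^{-1}M_wK$, where $K$ is a candidate basis. Then $\det(K)\Delta_j$ is a polynomial in $K$ of bounded degree, and it depends linearly on $\wedge^jM_w$. This linear dependence is injective, because decomposable vectors and covectors span $\wedge^j\mathbb R^X$ and its dual.

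Let $K$ range over a closed ball of invertible matrices with positive first column. By the Remez inequality, $|\Delta_j|\le\delta\|\wedge^jM_w\|$ holds on a set of $K$ of measure at most $C\delta^c$. Take $\delta=e^{-\sqrt n}$. Borel–Cantelli and Fubini give a single $K$ such that, almost surely and for every $j$,

$$|\Delta_j(s)|=e^{n(\lambda_1+\dots+\lambda_j)+o(n)} .$$

Next, fix $\varepsilon'\ll\varepsilon$ and split $w$ into long blocks of fixed length. Submultiplicativity, continuity and the ergodic theorem give

$$\|\wedge^jM_w(s+t)\|\le e^{n(\lambda_1+\dots+\lambda_j+\varepsilon')}$$

for all large $n$, on a complex disc that does not depend on $n$. By Cauchy's estimate, $|\Delta_j(s+t)|\ge|\Delta_j(s)|/2$ for $|t|\le e^{-\varepsilon n}$. The entries of $L_n$ and $U_n$ are minors of order $j$ divided by $\Delta_j$, and $[A_n]_{jj}=\Delta_j/\Delta_{j-1}$. This proves the factorization and its bounds.

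Now

$$L_n^{-1}L_{n+1}=A_nU_nM_{\omega_{n+1}}U_{n+1}^{-1}A_{n+1}^{-1}.$$

Since $\varepsilon$ is arbitrary, Cauchy's estimate bounds each Taylor coefficient of the $(j,i)$ entry by $e^{n(\lambda_j-\lambda_i)+o(n)}$. Multiplying these unitriangular increments gives convergence and (2).

The first basis vector is positive, so the normalized first column of $M_w(s+t)$ converges to $\Pi_{s+t}(\omega)$ uniformly near $t=0$. This identifies the first column of $L$. Finally, $L_n(\omega)^{-1}M_{\omega_1}L_{n-1}(\sigma\omega)$ is upper triangular, and hence so is its limit. ∎

### A.5 Proof of Lemma 5

Submodules of $\mathcal O^X$ are closed under coefficientwise limits. Thus $\Lambda$ exists and is generated by the $v(\omega')$ with $\omega'$ in the support of $\mu^{\pi_0}$. It is measurable, because each truncation is the range of a matrix of conditional second moments.

*Full rank.* Since $\alpha>0$, Lemma 1 shows that $\mu^{\pi_0}$ has no atoms. Choose $X$ distinct histories in its support. The determinant of their posteriors is analytic along the segment and nonzero at $\theta^*$. Its Taylor series at $s$ is therefore nonzero, so $\dim_{\mathbb R}\mathcal O^X/\Lambda<\infty$.

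*Equivariance.* By (3), $M_{\omega_1}(s+\tau)\Lambda(\sigma\omega)\subset\Lambda(\omega)$. The matrix is invertible over $\mathcal O$, so the codimensions of the two sides have the same distribution. Hence the inclusion is an equality.

The Smith normal form gives $\Lambda(\omega)=R(\omega)\Lambda_0$ with $R(\omega)\in\mathrm{GL}_X(\mathcal O)$. The exponents $d_j$ are shift invariant, and hence constant. Since $\Lambda$ reduces to a line at $\tau=0$, we have $0=d_1<d_2$.

*Identification.* When $d_j<d_{j+1}$, let $F_j$ be the span of the first $j$ columns of $R$ at $\tau=0$. It is the set of constant terms of $\tau^{-d_j}(\Lambda\cap\tau^{d_j}\mathcal O^X)$, so it is equivariant. We have

$$\Lambda(\omega)=L_nA_nU_nR(\sigma^n\omega)\Lambda_0 .$$

At $\tau=0$, the leading $j\times j$ minor of $U_nR(\sigma^n\omega)$ is a linear form applied to the wedge of the first $j$ columns of $R(\sigma^n\omega)$. This form depends only on $w$ and has norm at least one. By Lemma 3 ii), compactness of the unit sphere of forms, and (F2), the reciprocals of these minors are bounded in probability.

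Invertible matrices that are block upper triangular, with blocks given by equal $d_j$, fix $\Lambda_0$. Block Gaussian elimination therefore gives, with probability tending to one,

$$U_nR(\sigma^n\omega)\Lambda_0=L_n'\Lambda_0,$$

where $L_n'$ is lower unitriangular and each coefficient is at most $e^{o(n)}$ in probability. Thus $\Lambda(\omega)=L_n(A_nL_n'A_n^{-1})\Lambda_0$. The factor in parentheses tends to the identity in probability. Applying the continuous map $N$ shows that $\Lambda(\omega)=L(\omega)\Lambda_0$. ∎

### A.6 Proof of Lemma 6

Put $\mathbf d=\operatorname{diag}(d_j)$. The columns of $L(\omega)\tau^{\mathbf d}$ give a basis $\bar e_j(\omega)$ of the real vector space $\bar\Lambda=\Lambda/\tau\Lambda$. Let $G_\omega$ be the operator on $\bar\Lambda$ whose matrix in this basis is $\mathbf d$. Let $\mathfrak D$ be the direction space of the smallest affine subspace that contains $G_{\omega'}$ for $\mu^{\pi_0}$-almost every $\omega'$.

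*Step 1: relative velocities.* Let $\omega'$ be a typical history with the same posterior as $\omega$, and write $L=L(\omega)$. By Lemma 5, $L(\omega')=LQ$, where $Q=\tau^{\mathbf d}u\tau^{-\mathbf d}$ and $u$ is lower unitriangular over $\mathcal O$. In the basis of $\omega$,

$$G_\omega-G_{\omega'}=\mathbf d-u(0)\,\mathbf d\,u(0)^{-1}.$$

This matrix is strictly block lower triangular. Since $Q$ fixes $\Lambda_0$,

$$N\big(L^{-1}(LQ+a\,\partial(LQ))\big)=N\big(\mathrm{Id}+aL^{-1}\partial L+a\,\partial Q\,Q^{-1}\big).$$

Moreover,

$$\partial Q\,Q^{-1}=\tau^{\mathbf d}\big(\tau^{-1}(\mathbf d-u\mathbf du^{-1})+\partial u\,u^{-1}\big)\tau^{-\mathbf d}.$$

Reading off the first column shows that the derivative of $\Phi_L$ sends $\varphi(\omega')-\varphi(\omega)$ to coordinates $2,\dots,X$ of $(G_\omega-G_{\omega'})\bar e_1$. It therefore suffices to prove that

$$\mathcal W:=\mathbb R\bar e_1\oplus\mathfrak D\bar e_1=\bar\Lambda .$$

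*Step 2: $\mathfrak D$ is the sum of its blocks.* Let $F$ be the flag from A.5, and let $\operatorname{gr}F$ be the direct sum of its successive quotients. Identify $\bar\Lambda$ with $\operatorname{gr}F$ by sending $\bar e_j$ to the class of $L(0)e_j$ in the corresponding quotient. By the last claim of Lemma 4, the map $\bar\Lambda(\sigma\omega)\to\bar\Lambda(\omega)$ induced by $M_{\omega_1}(s+\tau)$ is the natural map on these quotients. In particular, it conjugates $G_{\sigma\omega}$ to $G_\omega$.

By (3), this map carries $\mathfrak D(\sigma\omega)$ into $\mathfrak D(\omega)$. Stationarity of the dimension gives equality, and ergodicity makes the dimension constant. So the pair $(F,\mathfrak D)$ is equivariant.

Each block of $\operatorname{End}(\operatorname{gr}F)$ is naturally a subquotient of $\operatorname{End}(\mathbb R^X)$. We can thus encode $\mathfrak D$ by its preimage in a direct sum of copies of $\operatorname{End}(\mathbb R^X)$, and Lemma 3 iii) applies. A conjugate of the positive diagonal group that fixes $F$ contains elements acting by arbitrary positive scalars on the quotients. Distinct off-diagonal blocks transform by distinct characters, so $\mathfrak D$ is the direct sum of its intersections with the blocks.

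*Step 3: spanning.* By Step 2, $[G_{\omega'},\mathfrak D]\subset\mathfrak D$ for $\mu^{\pi_0}$-almost every $\omega'$. Taking differences gives $[\mathfrak D,\mathfrak D]\subset\mathfrak D$.

The space $\mathfrak D\bar e_1$ is spanned by vectors $E\bar e_1$, where $E\in\mathfrak D$ is a single block in the first column. Such vectors are eigenvectors of $G_\omega$. For any $E'\in\mathfrak D$ we have $EE'\bar e_1=0$, so

$$E'E\bar e_1=[E',E]\bar e_1\in\mathcal W.$$

Thus $\mathcal W$ is invariant under $G_\omega$ and $\mathfrak D$, and hence under almost every $G_{\omega'}$.

The spectral projection onto $\ker G_{\omega'}$ is a polynomial in $G_{\omega'}$. It sends $\bar e_1(\omega)$ to $\bar e_1(\omega')$, because $u(0)$ is lower unitriangular. So $\mathcal W$ contains the class of $v(\omega')$ for almost every $\omega'$. The preimage of $\mathcal W$ in $\Lambda$ is a submodule, and minimality of $\Lambda$ gives $\mathcal W=\bar\Lambda$. ∎

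### A.7 Proof of Lemma 7

Write $g_r(z)=r^{-m}g(z/r)$. For $f\in L^1(\rho)$ and $a\in\mathbb R$, define

$$\mathcal K_r^af(s,z)=\int f(s,\omega)\,g_r(z-\xi-ar\varphi)\,\mu_s(d\omega)$$

for $s\in S$, and zero otherwise. This operator has norm at most one from $L^1(\rho)$ to $L^1(ds\,dz)$. We claim that, as $r\to0$,

$$\iint\big|\mathcal K_r^af(s,z)-\mathcal K_r^0f(s+ar,z)\big|\,ds\,dz\to0. \tag{4}$$

By density, we may take $f$ to be a bounded function of $s$ times the indicator of a cylinder. Translation is continuous in $L^1(ds)$, so we need only compare parameters $s$ and $s+t$ that both lie in $S$, where $t=ar$.

Let $n=\lceil2\gamma^{-1}\log(1/r)\rceil$. By (F3), we can couple $\omega\sim\mu_s$ and $\tilde\omega\sim\mu_{s+t}$ so that their first $n$ symbols agree with probability $1-O(nr)$. Apply (2) at both parameters and use uniqueness of the triangular factorization. Outside a set of measure $o(1)$,

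$$\xi_s(\omega)=N(L_n(\tau))+O(r^2),\qquad \xi_{s+t}(\tilde\omega)=N(L_n(t+\tau))+O(r^2).$$

By Lemma 4 with $\varepsilon$ small, the function $t\mapsto N(L_n(t+\tau))$ has second derivative at most $e^{C\varepsilon n}\le r^{-1/2}$ on $|t|\le|a|r$. Its first derivative at zero tends to $\varphi$. Hence

$$\xi_{s+t}(\tilde\omega)=\xi_s(\omega)+ar\varphi+o(r)$$

in measure. Translating $g_r$ by $o(r)$ changes it by $o(1)$ in $L^1$, which proves (4).

Now let $f$ be bounded and supported on $\{|\varphi|\le R\}$, with $\mathbb E[f\mid s,\xi]=0$. Then $\mathcal K_r^0f=0$, so (4) gives $\|\mathcal K_r^af\|_1\to0$. Expand $\mathcal K_r^af$ to first order in $a$. For the field $\psi=\mathbb E[f\varphi\mid s,\xi]$, this gives

$$\limsup_{r\to0}\int_SJ_r\,ds\le C|a|R^2\|f\|_1 .$$

Letting $a\to0$ proves the lemma for such fields.

To obtain all fields, take

$$f=\mathbf 1_{|\varphi|\le R}\;u(s,\xi)^T\big(\varphi-\mathbb E[\varphi\mid s,\xi,|\varphi|\le R]\big)$$

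with $u$ bounded. Then $\psi$ is $\Pr[|\varphi|\le R\mid s,\xi]$ times the truncated conditional covariance of $\varphi$, applied to $u$. The ranges of these covariances increase to $D$. The resulting fields are therefore dense, in $L^1(\rho)$, among fields with values in $D$. Since $\int_SJ_r\,ds\le\|\nabla g\|_1\|\psi\|_1$, the lemma follows. ∎

### A.8 Proof of Lemma 8

*Step 1: fixing the parameter.* Consider a countable dense set of Gaussian covariances. Consider also the projections onto $D$ of a countable dense set of compactly supported continuous vector fields on $\mathbb R^m$. Lemma 7 and a diagonal argument give a sequence $T\to\infty$ along which, for almost every $s$,

$$\frac1T\int_0^TJ_{e^{-t}}(s)\,dt\to0 \tag{5}$$

for all these choices. By density, (5) then holds for every $g$ and every bounded field with values in $D$. Fix such an $s$ at which Lemmas 4–6 hold almost surely.

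*Step 2: localization.* By Lemma 6, we can measurably choose $X-1$ vectors in $D$ that the derivative of $\Phi_{L(\omega)}$ maps to the standard basis. Pick a point in the support of the joint law of these vectors, $\xi$ and the relevant coefficients of $L$. Choose linear coordinates on $\mathcal N$ in which, at that point, the vectors are $e_1,\dots,e_{X-1}$ and the derivative is the projection $\operatorname{pr}$ onto those coordinates.

Fix $\varepsilon>0$. By continuity, (2) and Egorov's theorem, there are a ball $\mathcal B$, an integer $n_0$ and an event $\mathcal A$ of positive probability on which, for all $n\ge n_0$:

- $\xi\in\mathcal B$, and each of $e_1,\dots,e_{X-1}$ is within $\varepsilon$ of $D(s,\xi)$;
- the derivative of $\Phi_{L_n}$ is within $\varepsilon$ of $\operatorname{pr}$ throughout $\mathcal B$;
- component $j$ of $\Phi_{L_n}(\xi)$ has modulus at most $e^{-n(\lambda_1-\lambda_j-\varepsilon)}$.

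From now on, all probabilities and information quantities are conditioned on $\mathcal A$.

*Step 3: an upper bound.* Let $n=\lfloor T/(\lambda_1-\lambda_X)\rfloor$. Let $W$ consist of $w$ and the grid cell of diameter $\varepsilon e^{-T}$ that contains $\Phi_{L_n}(\xi)$. By the third property, the logarithm of the number of possible cells is at most $(X-1)(T+\varepsilon n)-n\chi+O_\varepsilon(1)$.

The Shannon–McMillan theorem gives $H(w)\le nh+o(n)$. The probability of $w$ given $\pi_0$ and $\mathcal A$ is at most $\mu^{\pi_0}[w]/\mu^{\pi_0}(\mathcal A)$. Lemma 1 therefore gives $H(w\mid\xi)\ge n\alpha-o(n)$. Consequently,

$$I(W;\xi)\le n(h-\alpha-\chi)+(X-1)(T+\varepsilon n)+o(n). \tag{6}$$

*Step 4: a lower bound.* Let $Z$ be an independent standard Gaussian vector in the chosen coordinates. For $0\le t\le T$, put

$$\tilde\xi_t=\xi+e^{-t}Z,\qquad \hat Z=\mathbb E[Z\mid\tilde\xi_t],\qquad \hat Z_W=\mathbb E[Z\mid\tilde\xi_t,W].$$

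The I-MMSE identity [19] states that $\frac d{dt}I(\xi;\tilde\xi_t)=\mathbb E|Z-\hat Z|^2$. Subtracting the same identity conditioned on $W$ gives

$$\frac d{dt}I(W;\tilde\xi_t)=\mathbb E|\hat Z_W-\hat Z|^2. \tag{7}$$

Let $(\xi',Z')$ be a conditionally independent copy of $(\xi,Z)$ given $(\tilde\xi_t,W)$. Since $L_n$ depends only on $w$, the second property gives

$$|\operatorname{pr}(\xi-\xi')|\le\varepsilon|\xi-\xi'|+\varepsilon e^{-T}.$$

Thus $|\operatorname{pr}(Z-Z')|\le\varepsilon|Z-Z'|+\varepsilon$. By Jensen's inequality,

$$\|\operatorname{pr}(Z-\hat Z_W)\|_2\le\varepsilon(2\sqrt m+1).$$

Next, for $i<X$, let $\psi$ be the projection of $e_i$ onto $D$, multiplied by the bounded density of the conditioned law of $\xi$ with respect to $\nu_s$. The standard Gaussian satisfies $\nabla g(z)=-zg(z)$, so the first property gives

$$\mathbb E\big|[\hat Z]_i\big|\le\varepsilon\sqrt m+J_{e^{-t}}(s).$$

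The fourth moments of $\hat Z$ are bounded. By interpolation and (5), the average of $\|\operatorname{pr}\hat Z\|_2$ over $t\in[0,T]$ is $O(\varepsilon^{1/3})+o(1)$.

Since $\mathbb E|\operatorname{pr}Z|^2=X-1$, integrating (7) now yields

$$I(W;\xi)\ge I(W;\tilde\xi_T)\ge\big(X-1-O(\varepsilon^{1/3})-o(1)\big)T .$$

Compare this with (6), let $T\to\infty$, and then let $\varepsilon\to0$. We obtain $h-\alpha-\chi\ge0$. ∎

### A.9 Proof of Theorem 1 and Corollary 1

The function $\alpha$ is Borel in $\theta$, being a decreasing limit of conditional entropies given finite partitions. Suppose that $\alpha>\max\{0,\Gamma\}$ on a set of positive measure. Remove the models that violate Assumption 2.

By polar coordinates centered at $\theta^*$, some segment through $\theta^*$ meets the remaining set in a set $S$ of positive length. Lemma 8 gives $\alpha\le h-\chi=\Gamma$ on a subset of $S$ of positive length, a contradiction. With Lemma 1, it follows that $\alpha=\max\{0,\Gamma\}$ almost everywhere. The remaining claims of the theorem follow from Lemma 1.

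For the corollary, Gibbs' inequality gives $-\sum_yq_y\log[B]_{iy}\ge H(y_0)\ge h$ for each $i$. Hence

$$\Gamma\le h+\log|\det P|\le\log(Y|\det P|).$$

The second criterion follows from (1), since $h\le\log Y$ and $|\det P|\le1$. ∎

### A.10 Proof of Theorem 2

Choose probability vectors $f(\cdot\mid\pi)$ that are piecewise linear and Lipschitz in $\pi$, are bounded away from zero, and satisfy

$$\mathbb E[-\log f(y_0\mid\pi_0)]<\alpha+\varepsilon.$$

They exist by approximation of the conditional probabilities. Give a word $u$ the score

$$\prod_jf\big(u_j\mid T_{u_{j-1}}^{-1}\circ\dots\circ T_{u_1}^{-1}(\hat\pi)\big),$$

or zero if an inverse is undefined. Keep the nodes with score at least $e^{-n(\alpha+\varepsilon)}$. The scores on each level sum to at most one, which bounds the number of nodes kept.

Each $T_y^{-1}$ is Lipschitz near the image of the simplex under $T_y$. For large $C$, the errors along the true word therefore tend to zero uniformly. By the ergodic theorem, $w$ is kept with probability tending to one. So are its prefixes, because scores decrease along branches.

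For ii), Lemma 1 shows that $\mu^{\pi_0}[w]\le e^{-n(\alpha-\varepsilon/2)}$ with probability tending to one. Words with this property contribute conditional mass at most $e^{-n\varepsilon/2}$ to a list of size $e^{n(\alpha-\varepsilon)}$. Finally, $\alpha=\Gamma^+$ by Theorem 1. ∎

### A.11 Proof of Theorem 3

Fix a segment through $\theta^*$ and a parameter $s_0$ at which $P$ is invertible and $h<h'<\kappa<\lambda_1-\lambda_2$.

*Typical words.* The Lipschitz constant of $T_u$ on the simplex is at most $C\|\wedge^2M_u\|/\mu[u]^2$. For a word $u$ of length $\ell$, let $e^{a(u)}$ bound its Lipschitz constant on the set $\mathcal U$ of A.2, for parameters in a complex disc around $s_0$. If $\ell$ is large and $\mathcal U$ and the disc are small, we can arrange that $\mathbb Ea(u)<-\kappa\ell$ and $H(u)<h'\ell$.

For a multiple $n$ of $\ell$, call a history *$n$-typical* if its first $n/\ell$ blocks satisfy

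$$\sum a(u)\le-\kappa n,\qquad -\sum\log\mu_{s_0}[u]\le h'n.$$

There are at most $e^{h'n}$ typical cylinders. On each, $\zeta_s=[\Pi_s]_2/[\Pi_s]_1$ and any fixed number of its $s$-derivatives vary by $O(e^{-\kappa n})$, for $s$ in a small interval $\mathcal J$ around $s_0$. By large deviations for finite Markov chains and (F3), atypical histories have exponentially small probability, uniformly on a sufficiently small $\mathcal J$.

*Near collisions.* For $\omega_1\ne\omega_1'$, the analytic function $\Delta(s)=\zeta_s(\omega)-\zeta_s(\omega')$ is nonzero at $\theta^*$. By compactness, there is a $K$ such that $\max_{k\le K}|\Delta^{(k)}|\ge c$ on $\mathcal J$, for all such pairs.

Choose an integer $b$ with $b(\kappa-h')>2\kappa+1$. For a large multiple $p$ of $\ell$, put $n_k=b^{K-k}p$ and $\delta_k=e^{-\kappa n_k}$, for $0\le k\le K$. Given a constant $C_1\ge1$, call $(s,\omega)$ *bad* if $|\Delta(s)|\le C_1\delta_0$ for some $\omega'$ with $\omega_1'\neq\omega_1$ that is typical at every length $n_k$.

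In that case, some $k<K$ satisfies $|\Delta^{(k)}(s)|\le C_1\delta_k$ and $|\Delta^{(k+1)}(s)|>C_1\delta_{k+1}$. Replace $\omega'$ by a fixed representative of its $n_k$-cylinder. Then

$$|\Delta^{(k)}(s)|\le C\delta_k,\qquad|\Delta^{(k+1)}(s)|\ge\delta_{k+1}/2 .$$

Cut $\mathcal J$ into intervals of length $c\delta_{k+1}$. Since $\Delta^{(k+2)}$ is bounded, $|\Delta^{(k+1)}|\ge\delta_{k+1}/4$ throughout any interval that contains a solution. The solutions thus have total length $O(\delta_k/\delta_{k+1}^2)$. Summing over $k$ and the typical cylinders shows that, for every $\omega$, the bad parameters have length $O(e^{-p})$.

If $\omega$ is $n_0$-typical, it too can be replaced by a representative of its cylinder, at the cost of increasing $C_1$. Shrink $\mathcal J$ so that (F3) gives $\mu_s\le e^{p/2}\mu_{s_0}$ on cylinders of length $n_0$. Fubini then gives

$$\int_{\mathcal J}\mu_s[\text{bad, or atypical at some length }n_k]\,ds\le Ce^{-cp}.$$

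By Markov's inequality and Borel–Cantelli, for almost every $s\in\mathcal J$ the integrand is at most $e^{-cp/2}$ for all large $p$.

*The decoder.* Choose $p=O(\log n)$ so that this probability is at most $n^{-2}$. Enumerate the polynomially many words $u$ of length $n_0$ that are typical at every length $n_k$. For each, evaluate $\zeta$ at the image under $T_u$ of the uniform distribution. Find the value nearest to $[\hat\pi]_2/[\hat\pi]_1$ and output the first symbol of the corresponding word.

For $C_1$ large enough, this symbol is correct unless $\omega$ is bad or atypical, provided the error in $\hat\pi$ is at most $\delta_0$. Apply the inverse update and repeat $n$ times. Each correct step multiplies the error by a bounded factor, so initial precision $e^{-Cn}$ suffices. By stationarity, the probability of failure is at most $1/n$.

Countably many intervals $\mathcal J$ cover the relevant part of each segment. The tables and constants can be taken rational, so only countably many decoders occur and the exceptional set is Borel. Polar coordinates centered at $\theta^*$ complete the proof. ∎
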